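# An Affine Equivariant Scatter Estimator with Maximal Breakdown Point and Polynomial Expected Cost on Large Contaminated Elliptical Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu, Dang and Chen (2013) showed that the modified spatial rank covariance matrix reaches Davies' upper bound on the finite sample breakdown point. That estimator is cheap, but in finite samples it is only orthogonally equivariant. For the affine equivariant estimators that reach the bound, the known algorithms take time exponential in the dimension $d$. We construct a deterministic estimator that is affine equivariant at every sample and keeps the breakdown guarantee of Yu, Dang and Chen. In particular, it attains the bound $\lfloor (n-d+1)/2\rfloor/n$ at every sample in general position. The estimator is tuned to an arbitrary fixed $\varepsilon<1/2$. Suppose that $n\ge(2d)^C$ observations are drawn from an elliptical distribution and that an adversary replaces at most $\varepsilon n$ of them. Then the expected number of real arithmetic operations is at most $n^6(2d)^C$, and with high probability the shape error is at most $C$. Here $C$ depends only on $\varepsilon$, and no moment or condition number is assumed bounded. Some non-elliptical models are also covered. The worst-case cost remains exponential, and $C$ is not made explicit.

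*Key words and phrases:* Scatter estimator; breakdown point; affine equivariance; spatial sign; expected polynomial time; sum of squares.

## 1 Introduction

A robust replacement for the sample covariance matrix should resist many outliers, follow affine changes of coordinates, and be computable when there are many variables. Davies (1987) determined how far the first two aims can be combined. At $n$ points in general position in $\mathbb R^d$, an affine equivariant scatter estimator has breakdown point at most $\lfloor(n-d+1)/2\rfloor/n$.

The bound is attained by suitably tuned minimum volume ellipsoid and MCD estimators (Rousseeuw, 1985), S-estimators (Davies, 1987) and projection estimators (Tyler, 1994). Their known exact algorithms are exponential in $d$. Resampling needs about $(1-\varepsilon)^{-d}$ trials to find a clean subset when a fraction $\varepsilon$ of the data is bad. Several of these estimators are NP-hard to compute (Bernholt and Fischer, 2004; Bernholt, 2006), and Hardt and Moitra (2013) gave evidence of worst-case hardness for the related problem of robust subspace recovery. Monotone M-estimators are tractable and affine equivariant, but their breakdown point is at most of order $1/d$ (Dümbgen and Tyler, 2005).

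A second group of methods gives up affine equivariance. It includes the estimators of Maronna and Zamar (2002), Hubert, Rousseeuw and Verdonck (2012) and Raymaekers and Rousseeuw (2019). It also includes the modified spatial rank covariance matrix (MRCM) of Visuri, Koivunen and Oja (2000), which combines the eigenvectors of the spatial rank covariance matrix with robust scales along them. Theorem 3.3 of Yu, Dang and Chen (2013) gives a breakdown formula for MRCM that reaches Davies' bound. Their affine equivariance result, however, concerns the population functional at an elliptical distribution. In a sample, one outlier can make the shape error of MRCM arbitrarily large if the true scatter matrix is sufficiently ill conditioned (Remark 4.1).

A third group, going back to Diakonikolas et al. (2016), works in polynomial time by assuming a model for the clean data. Kothari, Steinhardt and Steurer (2018) treat distributions with certifiably bounded moments. Ivkov and Kothari (2022) allow any constant fraction of Gaussian-like inliers and return a list of candidates. Novikov (2025) obtains nearly optimal error for elliptical distributions, for small $\varepsilon$ and under an effective rank condition. These guarantees hold when the clean data are typical for the model. They do not give a breakdown point at an arbitrary sample.

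In this paper the model is used to control cost and accuracy, while equivariance and breakdown do not depend on it. We prove the following for one deterministic estimator.

* It is affine equivariant at every sample (Theorem 2.1).
* Its breakdown point is at least the value in the theorem of Yu, Dang and Chen, at every sample covered by that theorem. With the same tuning as theirs, it attains Davies' bound in general position (Theorem 3.1).
* Fix $\varepsilon<1/2$ and let $n$ exceed a fixed power of $2d$. Under any elliptical distribution and the worst replacement of $\varepsilon n$ points, its expected cost is polynomial in $n$ and $d$. With high probability, its shape error is bounded independently of the dimension, the scatter matrix and the radial distribution (Theorem 4.1).

To our knowledge, no earlier estimator is known to have all three properties.

The estimator downweights pairs of observations until it can prove, from the data alone, that the remaining pairs do not concentrate near a hyperplane. If it finds no proof, it uses exhaustive search. Several ingredients are borrowed. The downweighting is the filter of Diakonikolas et al. (2016). Sum-of-squares certificates of anti-concentration, their construction by weighted polynomial approximation, and rounding by conditioning on a data point come from Karmalkar, Klivans and Kothari (2019) and Raghavendra and Yau (2020); see Bakshi et al. (2024) for non-Gaussian certificates. Backing a fast method with a rarely used exhaustive one is a standard device in average-case analysis (Dyer and Frieze, 1989). Replacing a distributional assumption by a test is the theme of Rubinfeld and Vasilyan (2023). Our contribution is an affine invariant test that excludes breakdown at every sample, together with a procedure that passes it under any fixed contamination fraction below one half, without moment conditions.

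Section 2 defines the estimator. Section 3 treats its breakdown point, and Section 4 its cost, shape error and efficiency. Section 5 discusses limitations. The proofs are in the Appendix.

## 2 The certified sign covariance matrix

### 2.1 Weighted spatial signs of differences

Let $\mathbb Z=(z_1,\dots,z_n)$ be a sample in $\mathbb R^d$ with $n\ge d+1$. Fix $k\in\{1,\dots,n\}$ and put
$$h=\lfloor(n+k+1)/2\rfloor ,$$
so that $n/2<h\le n$. For $a\in\mathbb R^d$, let $\sigma(a)=\mathrm{MAD}_k(a^T\mathbb Z)$. This is the mean of the $\lfloor(n+k)/2\rfloor$-th and the $h$-th smallest of the numbers $|a^Tz_i-\mathrm{Med}(a^T\mathbb Z)|$.

For each of the $n^2$ ordered pairs $e=(i,j)$, write $x_e=z_i-z_j$. If the sample covariance matrix $\Gamma$ is nonsingular, put
$$y_e=x_e/(x_e^T\Gamma^{-1}x_e)^{1/2},$$
with $y_e=0$ when $x_e=0$. These are the spatial signs from which spatial ranks are formed, computed in standardized coordinates and transformed back.

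The *mass* of a set $E$ of pairs is $|E|/n^2$. For weights $w_e\in[0,1]$, define
$$w(E)=\frac1{n^2}\sum_{e\in E}w_e,\qquad V_w=\frac1{n^2}\sum_e w_ey_ey_e^T .$$

Fix $\varepsilon\in[0,1/2)$ and write $\varepsilon=1/2-2\delta$. We call $w$ *dominant* if at least $(1/2+\delta)n$ indices $i$ satisfy $\sum_jw_{(i,j)}\ge(1/2+\delta)n$. A set of pairs is dominant if its indicator is. This is a repeated median condition, similar to the one behind the scale $S_n$ of Rousseeuw and Croux (1993).

### 2.2 Elliptical and related models

Let $L\ge1$. A random vector $U$ is *$L$-regular* if it has mean zero, covariance $I$ and finite moments of all orders, and if there is a random vector $\xi$ with $\mathbb E\xi\xi^T\preceq LI$ such that every polynomial $g$ satisfies
$$\mathrm{Var}\,g(U)\le L\,\mathbb E\|\nabla g(U)\|^2,\qquad \mathbb E\nabla g(U)=\mathbb E\{g(U)\xi\}. \tag{1}$$
These conditions express a Poincaré inequality and a bound on the Fisher information. A standard normal vector is $1$-regular, with $\xi=U$.

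Write $S(x)=x/\|x\|$ and $S(0)=0$. A distribution $F$ belongs to the class $\mathcal F_L$, with scatter matrix $\Sigma=AA^T$, if $A$ is nonsingular and, for independent $Z,Z'\sim F$,
$$S\big(A^{-1}(Z-Z')\big)\ \text{has the law of}\ S(U), \tag{2}$$
where the law of $U$ is a mixture of $L$-regular laws.

Every elliptical distribution with a density belongs to $\mathcal F_1$, whatever its tails, because the sign in (2) is then uniform on the sphere. Throughout the paper, elliptical distributions are assumed to have a density.

The class $\mathcal F_L$ also contains the law of $\mu+rAX$, where $X$ is $L$-regular and $r>0$ is any random variable independent of $X$. Given the two radii, $A^{-1}(Z-Z')$ is a positive multiple of $aX+bX'$ with $a^2+b^2=1$. This vector satisfies (1), by tensorization of the variance and with $a\xi+b\xi'$ in place of $\xi$. For example, $X$ may have independent standardized Laplace or logistic coordinates, and then $L$ does not depend on $d$.

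### 2.3 Certificates

Let $\mathcal K_\ell$ be the set of linear functionals $\Lambda$ on the polynomials of degree at most $2\ell$ in $v\in\mathbb R^d$ such that
$$\Lambda1=1,\qquad \Lambda[q^2]\ge0\ \ (\deg q\le\ell),\qquad \Lambda[(1-\|v\|^2)q^2]\ge0\ \ (\deg q\le\ell-1).$$
These are known as pseudo-expectations on the unit ball. Evaluation at a point of the ball is an example. We often use the fact that a nonnegative polynomial in one variable is a sum of squares.

**Lemma 2.1** *Given $L\ge1$, $\bar\rho\ge1$ and $\zeta>0$, there are $\eta>0$, an integer $\ell_0$, and univariate polynomials $P,\bar P$ of degree at most $2\ell_0-2$, all independent of $d$, such that:*

*(a) $P\ge0$ on $\mathbb R$ and $P\ge1$ on $[-\eta,\eta]$;*

*(b) $P(\rho t)\le\bar P(t)$ for all $t\in\mathbb R$ and $\rho\in[1,\bar\rho]$;*

*(c) $\Lambda[\|v\|^2\,\mathbb E\bar P(v^TU)]\le\zeta$ whenever $\ell\ge\ell_0$, $\Lambda\in\mathcal K_\ell$ and the law of $U$ is a mixture of $L$-regular laws.*

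An *operation* means an addition, subtraction, multiplication, division, square root or comparison of real numbers.

**Lemma 2.2** *For each $\ell$ there are a constant $C_\ell$ and a deterministic procedure with the following properties. Its input is a polynomial $f$ of degree at most $2\ell$ with $\Lambda' f\ge0$ for all $\Lambda'\in\mathcal K_\ell$. In at most $(2d)^{C_\ell}$ operations it returns $\Lambda\in\mathcal K_\ell$ with*
$$\Lambda f\ge\tfrac12\max_{\Lambda'\in\mathcal K_\ell}\Lambda'f .$$
*If $f(v)$ is replaced by $f(O^Tv)$ with $O$ orthogonal, the output is replaced by $g\mapsto\Lambda[g(Ov)]$.*

We now choose the tuning constants, which depend only on $\varepsilon$ and $L$. Put $\theta=\delta^2/5$ and $\beta=\delta^2/2$. Apply Lemma 2.1 with $\bar\rho=1$ and bound $\theta/4$ in (c), and call the resulting width and majorant $\eta_0$ and $\bar P_0$. Set
$$H=\max\Big\{\frac2\theta,\frac2{\eta_0^2}\Big\},\qquad \kappa=\frac{\theta}{2H^3},\qquad \zeta=\frac{\theta^2\kappa\beta}{8H^3}. \tag{3}$$
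Apply the lemma again with $\bar\rho=2H^2$ and bound $\zeta/2$, to obtain $\eta$, $P$ and $\bar P$. Let $\ell$ be the larger of the two values of $\ell_0$.

### 2.4 The estimator

The *certified sign covariance matrix* $\hat\Sigma(\mathbb Z)$ is computed as follows. If $\Gamma$ is singular, go to Step 5. Otherwise start with $w_e=1$ for all $e$.

1. If $w$ is not dominant or $V_w$ is singular, go to Step 5. Otherwise choose $W$ with $WV_wW^T=I$, and put $u_e=Wy_e$.

2. Obtain $\Lambda$ by applying Lemma 2.2 to
$$f(v)=\frac1{n^2}\sum_ew_e\|v\|^2P(v^Tu_e).$$

3. If $\Lambda f<\beta/2$, call $\mathbb Z$ *certified*, put $V=V_w$, and stop with
$$\hat\Sigma(\mathbb Z)=sV,\qquad s=\max_{e:\,x_e\ne0}\frac{\sigma^2(V^{-1}x_e)}{x_e^TV^{-1}x_e}.$$

4. Otherwise form the positive semidefinite matrices $Q_e=\Lambda[P(v^Tu_e)vv^T]$. Let $J$ be the set of pairs $e$ for which $Q_e\neq0$ and
$$T_e=\{e':u_{e'}^TQ_eu_{e'}\le\kappa\operatorname{tr}Q_e\}$$
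is dominant. Define the scores
$$\Phi_{e'}=\frac1{|J|}\sum_{e\in J}\frac{u_{e'}^TQ_eu_{e'}}{\operatorname{tr}Q_e}\quad\text{if }J\ne\emptyset,\qquad \Phi_{e'}=\operatorname{tr}Q_{e'}\quad\text{if }J=\emptyset .$$
Let $\Phi_{\max}$ be the largest score among pairs of positive weight. Replace every $w_e$ by $w_e(1-\Phi_e/\Phi_{\max})$ and return to Step 1.

5. For each set $\mathcal I$ of $d+1$ affinely independent observations, compute its mean $m_{\mathcal I}$ and covariance matrix $\Gamma_{\mathcal I}$. Let $t_{\mathcal I}$ be the $h$-th smallest of the numbers $(z_i-m_{\mathcal I})^T\Gamma_{\mathcal I}^{-1}(z_i-m_{\mathcal I})$. Return the average of those matrices $t_{\mathcal I}\Gamma_{\mathcal I}$ that have the least determinant. If there is no such set, return $0$.

Step 5 is the exhaustive form of the elemental subset approximation to the minimum volume ellipsoid (Rousseeuw and Leroy, 1987). In Step 4 we have
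$$\frac1{n^2}\sum_ew_e\Phi_e=\begin{cases}1,&J\ne\emptyset,\\ \Lambda f\ge\beta/2,&J=\emptyset.\end{cases} \tag{4}$$
Hence $\Phi_{\max}>0$, and each pass turns at least one positive weight into zero. Step 4 is therefore executed at most $n^2$ times.

**Theorem 2.1** *For every sample $\mathbb Z$, every nonsingular $A$ and every $b\in\mathbb R^d$,*
$$\hat\Sigma(A\mathbb Z+b)=A\hat\Sigma(\mathbb Z)A^T .$$
*The sample $A\mathbb Z+b$ is certified if and only if $\mathbb Z$ is. The estimator does not depend on the order of the observations.*

## 3 Robustness property: the breakdown point

Let $\mathbb Z_m$ denote any sample obtained by replacing at most $m$ points of $\mathbb Z$. Following Donoho and Huber (1983), the breakdown point $\varepsilon^*(T,\mathbb Z)$ of a scatter estimator $T$ is the least $m/n$ for which the eigenvalues of the matrices $T(\mathbb Z_m)$ are not confined to a compact subset of $(0,\infty)$. Let $c_1=c_1(\mathbb Z)$ be the largest number of observations on one affine hyperplane.

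**Theorem 3.1** *Let $\mathbb Z$ be any sample with $n>2c_1-k+1$. For every choice of the tuning parameters $\varepsilon$ and $L$,*
$$\varepsilon^*(\hat\Sigma,\mathbb Z)\ \ge\ \begin{cases}\lfloor(n-2c_1+k+1)/2\rfloor/n,&1\le k\le c_1,\\ \lfloor(n-k+2)/2\rfloor/n,&c_1+1\le k\le n.\end{cases} \tag{5}$$
*If $k=c_1$ or $k=c_1+1$, equality holds, and the value $\lfloor(n-c_1+1)/2\rfloor/n$ is the largest possible for an affine equivariant estimator. In particular, for $k=d$ and every sample in general position,*
$$\varepsilon^*(\hat\Sigma,\mathbb Z)=\lfloor(n-d+1)/2\rfloor/n .$$

**Remark 3.1** (i) The hypothesis and the right side of (5) are those of Theorem 3.3 of Yu, Dang and Chen (2013). The estimator here is affine equivariant at every sample, so it belongs to the class to which Davies' bound applies.

(ii) Those authors define breakdown through determinants. Our proof gives Theorem 3.1 under that definition too.

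(iii) The theorem uses no model and no large sample assumption. It remains valid if the actual fraction of outliers exceeds the tuning value $\varepsilon$.

## 4 Computational cost, shape error and efficiency

We measure the shape error of a positive definite estimate $T$ by $\mathrm{cond}(\Sigma^{-1}T)$, the ratio of the largest to the smallest eigenvalue of $\Sigma^{-1}T$. This is the criterion used in the simulations of Yu, Dang and Chen (2013).

**Theorem 4.1** *Fix $\varepsilon\in[0,1/2)$ and $L\ge1$. There are constants $C,c>0$, depending only on $\varepsilon$ and $L$, with the following properties. Let $d\geq 1$ and $n\ge(2d)^C$, and let $\mathbb Z$ be an i.i.d. sample from $F\in\mathcal F_L$ with scatter matrix $\Sigma$.*

*(a) With probability at least $1-\exp(-n^c)$, every sample $\mathbb Z_m$ with $m\le\varepsilon n$ is certified, and its estimate is positive definite with*
$$\mathrm{cond}\big(\Sigma^{-1}\hat\Sigma(\mathbb Z_m)\big)\le C .$$

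*(b) If $\mathrm{cost}(\cdot)$ is the number of operations used to compute $\hat\Sigma$, then*
$$\mathbb E\max_{\mathbb Z_m:\ m\le\varepsilon n}\mathrm{cost}(\mathbb Z_m)\le n^6(2d)^C .$$

*In particular, with $L=1$ both statements hold for every elliptical distribution.*

**Remark 4.1** (i) The replacements may be chosen with full knowledge of the sample. The cost bound does not depend on their size or on $\Sigma$.

(ii) MRCM has no shape bound like that in (a), even with one outlier. Let $d=k=2$ and $n\ge5$, and take a spherical sample with distinct first coordinates. Multiply its second coordinates by $t$, so that $\Sigma=\mathrm{diag}(1,t^2)$. Replace the last point by $u/t$, where $u=(1,1)^T/\sqrt2$. As $t\downarrow0$, the spatial rank covariance matrix tends to $\mathrm{diag}(a,0)+(n-1)n^{-2}uu^T$ for some $a\ge0$. This limit has a nonzero off-diagonal entry, so its eigenvalues are distinct and both eigenvectors have nonzero first coordinate. Since $3\le h\le n-1$, the two scales used by MRCM stay bounded away from $0$ and $\infty$. Its shape error is therefore of order $t^{-2}$.

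If a polynomial bound is required at every input, Step 5 can be replaced by MRCM.

**Corollary 4.1** *Let $\hat\Sigma_1$ equal $\hat\Sigma$ at certified samples and MRCM, with scale $\mathrm{MAD}_k$, at all other samples. At every sample, it is computed with at most $n^6(2d)^C$ operations and one spectral decomposition. It satisfies (5) and Theorem 4.1(a) under their respective hypotheses. It is affine equivariant at every certified sample.*

Efficiency can be added by the cross-checking device of He and Wang (1996). Let $T_0$ be any affine equivariant scatter estimator. Put $\hat\Sigma_2=T_0$ if $n^{-1}\hat\Sigma\preceq T_0\preceq n\hat\Sigma$, and $\hat\Sigma_2=\hat\Sigma$ otherwise.

**Corollary 4.2** *The estimator $\hat\Sigma_2$ is affine equivariant and satisfies Theorem 3.1. Let $d$, $k$ and $F\in\mathcal F_L$ be fixed, and suppose that $T_0$ converges in probability to a positive definite matrix under i.i.d. sampling from $F$. Then $\mathbb P(\hat\Sigma_2=T_0)\to1$.*

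Thus $\hat\Sigma_2$ has the limit distribution of $T_0$, whether or not $\Sigma$ has repeated eigenvalues. At the normal model one may take the sample covariance matrix for $T_0$ and obtain full efficiency. The cost of $T_0$ must be added to that of $\hat\Sigma$, and we do not claim the constant shape bound of Theorem 4.1(a) for $\hat\Sigma_2$.

## 5 Discussion

The maximal breakdown point and exact affine equivariance, both without a model, are compatible with polynomial expected cost on large contaminated elliptical samples. The reason is that the test in Step 3 excludes breakdown whatever the origin of the data. The model is needed to show that the test is eventually passed.

The result has several limitations. The exponent $C$ comes from an approximation argument and is not explicit, and we do not propose the present form of the estimator for practical use. The cost bound needs $n\ge(2d)^C$ and a fixed $\varepsilon<1/2$, and it counts exact real operations. At an uncertified sample, Step 5 may take $n^{O(d)}$ operations. Corollary 4.1 avoids this, but gives up affine equivariance at such samples. For small $\varepsilon$, and under its assumptions, the error bound of Novikov (2025) is sharper than our constant bound. We have not studied the influence function.

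Natural next questions are the smallest admissible sample size exponent, and the cost when $\varepsilon$ tends to $1/2$ with $n$.

## 6 Appendix

**Proof of Lemma 2.1:** Statement (c) is linear in the law of $U$, so we may assume that $U$ is $L$-regular.

*Moments.* We first prove a certified moment bound of the kind obtained for Poincaré distributions by Kothari, Steinhardt and Steurer (2018). Put $M_j(v)=\mathbb E(v^TU)^j$, and let $1\le j\le\ell$.

The quadratic form $g\mapsto L\,\mathbb E\|\nabla g(U)\|^2-\mathrm{Var}\,g(U)$ is positive semidefinite on polynomials of degree at most $j$. It is therefore a sum of squares of linear forms in the coefficients of $g$. Taking $g(u)=(v^Tu)^j$ shows that
$$Lj^2\|v\|^2M_{2j-2}-M_{2j}+M_j^2$$
is a sum of squares of polynomials of degree $j$ in $v$. If $U'$ is an independent copy of $U$, $t=v^TU$ and $t'=v^TU'$, then also
$$\|v\|^2M_{2j-2}-M_j^2=\tfrac12\,\mathbb E\big(t^{j-1}t'-t\,t'^{\,j-1}\big)^2 .$$
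Add these two expressions and apply $\Lambda\in\mathcal K_\ell$. Since $M_{2j-2}$ is an average of squares of degree $j-1$,
$$\Lambda M_{2j}\le(1+Lj^2)\,\Lambda[\|v\|^2M_{2j-2}]\le2Lj^2\,\Lambda M_{2j-2}.$$
Therefore
$$\Lambda M_{2j}\le(2L)^j(j!)^2,\qquad 0\le j\le\ell. \tag{6}$$
Put $b_0=1/(4\sqrt L)$, and let $p_m$ be the Taylor polynomial of $\cosh(2b_0t)$ of degree $2m$. By (6) and $(j!)^2\le(2j)!$,
$$\Lambda\,\mathbb Ep_m(v^TU)\le\sum_{j\le m}(8Lb_0^2)^j\le2,\qquad m\le\ell. \tag{7}$$

*Approximation.* Let $g$ be continuous on $\mathbb R$ with at most polynomial growth, and let $b,\gamma>0$. We use two facts.

(A) If $g(t)\le\gamma\cosh(bt)$ for all $t$, then $g\le2\gamma p$ for some Taylor polynomial $p$ of $\cosh(bt)$. Indeed, the Taylor polynomials increase with the degree. A fixed one gives the inequality outside a compact interval, and on that interval they converge uniformly.

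(B) There is a polynomial $q$ with $g(t)\le q(t)\le g(t)+\gamma\cosh(bt)$ for all $t$. To see this, recall that the functions $t^j/\cosh(bt)$ span a dense subspace of $C_0(\mathbb R)$, a classical case of Bernstein's approximation problem. (If a finite signed measure $\nu$ annihilates them, the Fourier transform of $\nu(dt)/\cosh(bt)$ is analytic in a strip and all its derivatives vanish at $0$, so $\nu=0$.) Choose a polynomial $q_0$ with $|q_0-g|\le(\gamma/3)\cosh(bt)$. By (A), $|q_0-g|\le(2\gamma/3)p$ for a Taylor polynomial $p\le\cosh(bt)$. Take $q=q_0+(2\gamma/3)p$.

*Construction.* For $\gamma>0$, put $\varphi(t)=2(1-|t|/\gamma)_+$ and $\eta=\gamma/2$. By (B), choose $P$ with
$$\varphi\le P\le\varphi+\gamma\cosh(b_0t/\bar\rho).$$
This gives (a). The function $g(t)=\max_{1\le\rho\le\bar\rho}P(\rho t)$ is continuous, has polynomial growth, and is at most $\varphi(t)+\gamma\cosh(b_0t)$. By (B) again, choose $\bar P$ with
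$$g\le\bar P\le\varphi+2\gamma\cosh(b_0t).$$
This gives (b).

Let $\Pi(t)=\int_0^t\bar P$ and $\gamma_1=\gamma(1+2/b_0)$. Then $|\Pi(t)|\le\gamma_1\cosh(b_0t)$, so $\Pi^2\le\gamma_1^2\cosh(2b_0t)$. By (A), $\Pi^2\le2\gamma_1^2p_m$ for some $m$. Take $\ell_0$ larger than $m$ and the degrees of $P$ and $\Pi$. The polynomial $2\gamma_1^2p_m-\Pi^2$ is a sum of squares, so (7) gives
$$\Lambda\,\mathbb E\,\Pi(v^TU)^2\le4\gamma_1^2 .$$
The second part of (1) gives the polynomial identity
$$\|v\|^2\,\mathbb E\bar P(v^TU)=\mathbb E\{(v^T\xi)\,\Pi(v^TU)\}.$$
Also $\Lambda\,\mathbb E(v^T\xi)^2\le L\Lambda\|v\|^2\le L$. The form $(q,q')\mapsto\mathbb E\Lambda[qq']$ is positive semidefinite on random polynomials of degree at most $\ell$. By the Cauchy–Schwarz inequality,
$$\Lambda[\|v\|^2\,\mathbb E\bar P(v^TU)]\le2\sqrt L\,\gamma_1 .$$
A sufficiently small $\gamma$, depending only on $L$ and $\zeta$, gives (c). □

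**Proof of Lemma 2.2:** For a monomial $q$ of degree less than $\ell$, we have $\Lambda[v_i^2q^2]\le\Lambda[\|v\|^2q^2]\le\Lambda[q^2]$. Induction and the Cauchy–Schwarz inequality give
$$|\Lambda q|\le1\quad\text{for all }\Lambda\in\mathcal K_\ell\text{ and all monomials }q\text{ of degree at most }2\ell. \tag{8}$$

We use the following standard result (Nesterov and Nemirovskii, 1994, Chapter 3; Renegar, 2001, Section 2.4). Suppose a bounded open convex set has a self-concordant barrier with parameter $\vartheta$. Suppose also that, in some norm, the set contains the ball of radius $r$ about a given point and lies in the ball of radius $r'$ about it. Started at that point, the two-phase barrier method takes $O(\sqrt\vartheta\log(2\vartheta r'/r))$ Newton steps to find a feasible point at which a given linear function is within half its range of its supremum. The method uses only Newton steps and the local norms of the barrier. It therefore commutes with invertible affine maps that preserve the barrier and the starting point.

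Use the values of $\Lambda$ on nonconstant monomials as coordinates. Let $G_0(\Lambda)$ and $G_1(\Lambda)$ be the matrices, in the monomial bases, of the two quadratic forms that define $\mathcal K_\ell$. Their orders are at most $(d+1)^\ell$. The function $-\log\det G_0-\log\det G_1$ is a self-concordant barrier with $\vartheta\le2(d+1)^\ell$.

Start at the expectation $\Lambda_0$ under the uniform law on the unit ball. Both matrices $G_i(\Lambda_0)$ are positive definite. Their entries lie in $[-1,1]$ and are rational with common denominator $(d+2)(d+4)\cdots(d+2\ell)$. Bounding the determinants from below and the largest eigenvalues from above shows that the least eigenvalues are at least $\exp\{-(2d)^{O_\ell(1)}\}$. Together with (8), this gives $\log(r'/r)\le(2d)^{O_\ell(1)}$ in the maximum norm.

Each Newton step costs $(2d)^{O_\ell(1)}$ operations. Since the objective is nonnegative on $\mathcal K_\ell$, the output has at least half the maximal value. (If $f$ is constant, return $\Lambda_0$.) Finally, an orthogonal change of $v$ fixes $\Lambda_0$ and transforms each $G_i$ by a congruence of determinant $\pm1$. It thus preserves the barrier, which proves the last assertion. □

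**Proof of Theorem 2.1:** Under $z\mapsto Az+b$, the vectors $x_e$ and $y_e$ are multiplied by $A$. For equal weights, $V_w$ becomes $AV_wA^T$, so all the $u_e$ are multiplied by one orthogonal matrix $O$. A different choice of $W$ has the same effect.

By Lemma 2.2, $\Lambda f$ is unchanged and $Q_e$ becomes $OQ_eO^T$. Hence the sets $T_e$ and $J$, the scores and the new weights are unchanged. By induction, the two runs take the same branches. The factor $s$ in Step 3 is invariant. In Step 5, each $t_{\mathcal I}$ is invariant and all determinants are multiplied by $(\det A)^2$. This proves equivariance.

Relabelling the observations only relabels the pairs and subsets, and no step depends on their labels. □

The remaining proofs use a counting lemma.

**Lemma 1** *Let $R\subset\{1,\dots,n\}$.*

*(a) If $w$ is dominant and $|R|\ge n/2$, then $w(R\times R)\ge\delta^2$.*

*(b) If $|R|\ge(1/2+2\delta)n$ and $(1-w)(R\times R)\le\delta^2$, then $w$ is dominant.*

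**Proof:** (a) At least $\delta n$ of the rows with sum at least $(1/2+\delta)n$ are indexed by $R$. Each of them has sum at least $\delta n$ over the columns in $R$.

(b) At most $\delta n$ indices $i\in R$ satisfy $\sum_{j\in R}(1-w_{(i,j)})>\delta n$. Every other $i\in R$ has row sum at least $(1/2+\delta)n$. □

We also record what Step 3 certifies. When it stops the algorithm, Lemma 2.2 gives $f(v)<\beta$ for every unit vector $v$. Take $v=W^{-T}a/(a^TVa)^{1/2}$ and use Lemma 2.1(a). We obtain
$$w\{e:|a^Ty_e|\le\eta\,(a^TVa)^{1/2}\}<\beta\qquad\text{for every }a\ne0. \tag{9}$$
In particular, a set of pairs whose differences do not span $\mathbb R^d$ has weight less than $\beta$. By Lemma 1(a), no hyperplane contains half the points of a certified sample. Hence $\sigma(a)>0$ for all $a\neq0$, and the output of Step 3 is positive definite.

**Proof of Theorem 3.1:** The right side of (5) equals $\min\{h-c_1,\ n-h+1\}/n$, and the hypothesis implies $h>c_1$. Let $m<\min\{h-c_1,\ n-h+1\}$, and let $R$ index the points that are not replaced. Then $|R|\ge h>n/2$, and any $h$ points of $\mathbb Z_m$ include at least $c_1+1$ unreplaced points.

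We use three positive constants that depend only on $\mathbb Z$.

* $D$ is the diameter of $\mathbb Z$.
* $\omega$ is the least range of $a^Tz$ over any $c_1+1$ points of $\mathbb Z$ and any unit vector $a$.
* $\gamma$ is the least value of $\max_{i}|a^Tb_i|$ over unit vectors $a$ and bases $b_1,\dots,b_d$ made of differences of points of $\mathbb Z$.

They are positive by compactness, because there are finitely many subsets and bases. All other quantities below are computed from $\mathbb Z_m$.

Let $a$ be a unit vector. The median of $a^T\mathbb Z_m$ lies in the range of the unreplaced points, so the $h$-th absolute deviation is at most $D$. It is at least $\omega/2$ by the definition of $\omega$. Thus
$$\omega/4\le\sigma(a)\le D. \tag{10}$$

*Case 1: $\mathbb Z_m$ is certified.* Lemma 1(a) gives $w(R\times R)\ge2\beta$. For a unit vector $a$, let
$$E(a)=\{e\in R\times R:|a^Tx_e|<\gamma\}.$$
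By the definition of $\gamma$, the differences in $E(a)$ do not span $\mathbb R^d$. Hence $w(E(a))<\beta$.

Let $\lambda^2$ be the largest eigenvalue of $\Gamma^{-1}$, with unit eigenvector $a_0$, and put $r_e=(x_e^T\Gamma^{-1}x_e)^{1/2}$. We have $r_e\le\lambda D$ on $R\times R$, and $r_e\ge\lambda\gamma$ on $(R\times R)\setminus E(a_0)$.

Fix a unit vector $a$. Summing over $(R\times R)\setminus E(a)$ gives
$$a^TVa\ge\beta\,\frac{\gamma^2}{\lambda^2D^2}.$$
Next, $E(a_0)$ and the set in (9) each have weight less than $\beta$. Some $e\in R\times R$ therefore lies in neither, and for this pair
$$\eta\,(a^TVa)^{1/2}<\frac{|a^Tx_e|}{r_e}\le\frac D{\lambda\gamma}.$$
The factor $\lambda$, which the contamination may control, cancels between the two bounds:
$$\mathrm{cond}(V)\le K:=\frac{D^4}{\beta\eta^2\gamma^4}.$$
Since $s=\sigma^2(a)/a^TVa$ for some unit vector $a$, (10) shows that the eigenvalues of $sV$ lie in $[\omega^2/(16K),\,KD^2]$.

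*Case 2: Step 5 is used.* Each candidate ellipsoid contains $h$ points, so its width in every direction is at least $\omega$. Hence $t_{\mathcal I}\Gamma_{\mathcal I}\succeq(\omega^2/4)I$ for every candidate.

Since $|R|>c_1$, some candidate set $\mathcal I$ lies in $R$. Since $|R|\ge h$, its factor $t_{\mathcal I}$ is at most the largest squared Mahalanobis distance of an original point from $m_{\mathcal I}$. There are finitely many such sets, so the least determinant is bounded in terms of $\mathbb Z$. The eigenvalues of all minimizers, and of their average, are then bounded above and below in terms of $\mathbb Z$. This proves (5).

*Upper bound.* We repeat the argument of Davies (1987). Let $m=\lfloor(n-c_1+1)/2\rfloor$. Split $\mathbb Z$ into a set $\mathbb X_0$ of $c_1$ points on a hyperplane and two sets $\mathbb X_1,\mathbb X_2$ of at most $m$ points each. Let $g_t$ be an affine map of determinant $t$ that fixes the hyperplane pointwise.

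Both $(\mathbb X_0,\mathbb X_1,g_t\mathbb X_2)$ and $(\mathbb X_0,g_t^{-1}\mathbb X_1,\mathbb X_2)$ are samples of the form $\mathbb Z_m$, and $g_t$ maps the second to the first. The determinants of their estimates under any affine equivariant estimator differ by the factor $t^2$. Letting $t\to\infty$ gives breakdown. For $k\in\{c_1,c_1+1\}$, the right side of (5) is $m/n$. □

The next lemma collects the properties of a clean sample needed for Theorem 4.1.

**Lemma 2** *There are $C,c>0$, depending only on $\varepsilon$ and $L$, such that the following holds. Let $\mathbb Z$ be an i.i.d. sample of size $n\ge(2d)^C$ from $F\in\mathcal F_L$, with $A$ as in (2). With probability at least $1-\exp(-n^c)$, there are nonzero vectors $U_e$, indexed by $e=(i,j)$ with $i\ne j$, such that $U_e$ is a positive multiple of $A^{-1}(z_i-z_j)$ and:*

*(a) $n^{-2}\sum_eU_eU_e^T\preceq2I$;*

*(b) for every $Q\succeq0$, the set $\{e:U_e^TQU_e<\operatorname{tr}Q/H\}$ has mass at most $\theta$;*

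*(c) $n^{-2}\sum_e\Lambda[\|v\|^2\bar P(v^TU_e)]\le\zeta$ for every $\Lambda\in\mathcal K_\ell$.*

**Proof:** Let $U$ be as in (2). Applying Lemma 2.1 to evaluation at a unit vector $v$, with an arbitrarily small bound in (c), shows that $\mathbb P(v^TU=0)=0$. In particular, $U\ne0$ almost surely.

Give $U_e$ the direction $S(A^{-1}(z_i-z_j))$. Draw its length from the conditional law of $\|U\|$ given that direction, using independent auxiliary randomness for different pairs. Each $U_e$ then has the law of $U$, and pairs with disjoint indices give independent vectors. This randomization serves only in the proof. The set of samples described in the lemma is semialgebraic, hence measurable.

For a function $g$, let $\bar g$ be the average of $g(U_e)$ over the $n(n-1)$ pairs. Put
$$\Delta=\sum_g|\bar g-\mathbb Eg(U)|,$$
where $g(u)=u_{i_1}\cdots u_{i_j}$ runs over all index sequences of length $1\le j\le2\ell$.

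Suppose that $\Delta\le c_0/d$, for a small $c_0$ depending only on $\varepsilon$ and $L$. Then (a) holds. Expanding $\bar P$ and using (8) and Lemma 2.1(c) gives (c). In the same way,
$$n^{-2}\sum_e\bar P_0(v^TU_e)\le\theta/2\quad\text{for every unit vector }v .$$
All these sums have nonnegative terms, so dividing by $n^2$ in place of $n(n-1)$ only decreases them. The last inequality shows that $\{e:|v^TU_e|\le\eta_0\}$ has mass at most $\theta/2$.

To deduce (b), let $Q=\sum_i\lambda_iq_iq_i^T$ be a spectral decomposition with $\operatorname{tr}Q=1$. Put $v=\sum_i\pm\sqrt{\lambda_i}\,q_i$ with independent fair signs. Then $\|v\|=1$, and the mean of $(v^TU_e)^2$ over the signs is $U_e^TQU_e$. If $U_e^TQU_e<1/H\le\eta_0^2/2$, then $|v^TU_e|\le\eta_0$ with probability at least $1/2$. Averaging over the signs proves (b).

It remains to bound $\Delta$. As in Hoeffding's representation of U-statistics, $\bar g$ is an average, over permutations of the indices, of means of $\lfloor n/2\rfloor$ independent copies of $g(U)$. For even $q\geq 2$, symmetrization and the inequalities of Khintchine and Minkowski give
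$$\|\bar g-\mathbb Eg(U)\|_q\le2\sqrt{q/\lfloor n/2\rfloor}\ \|g(U)\|_q .$$
Evaluation at a unit vector belongs to $\mathcal K_j$ for every $j$. So (6) bounds the $L^{2j}$ norm of each coordinate of $U$ by $\sqrt{2L}\,j$. By Hölder's inequality, $\|g(U)\|_q\le(\sqrt{2L}\,\ell q)^{2\ell}$. Hence
$$\|\Delta\|_q\le C_1d^{2\ell}q^{2\ell+1}n^{-1/2}.$$
Let $c=1/(8\ell+4)$, and let $q$ be the least even integer that is at least $n^c$. Then $\|\Delta\|_q\le C_2d^{2\ell}n^{-1/4}$. This is at most $c_0/(3d)$ when $n\ge(2d)^C$ and $C$ is large. Markov's inequality gives $\mathbb P(\Delta>c_0/d)\le3^{-q}\le\exp(-n^c)$. □

**Proof of Theorem 4.1:** (a) Assume that $\mathbb Z$ satisfies the conclusion of Lemma 2 and that $n\ge1/\theta$. Fix any $\mathbb Z_m$ with $m\le\varepsilon n$, and run the algorithm on it. Let $R$ index the unreplaced points, so that $|R|\ge(1/2+2\delta)n$.

*Removing the radii.* By Lemma 2(b) with $Q$ of rank one, the differences indexed by $R\times R$ span $\mathbb R^d$. Hence $\Gamma$ is nonsingular. Put $M=A^T\Gamma^{-1}A$ and $A_1=A/\sqrt{\operatorname{tr}M}$. For an off-diagonal pair $e\in R\times R$,
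$$y_e=\rho_eA_1U_e,\qquad \rho_e=\Big(\frac{\operatorname{tr}M}{U_e^TMU_e}\Big)^{1/2}.$$
Let $G$ be the set of these pairs with $1/H\le\rho_e^2\le H$. The pairs with $\rho_e^2>H$ have mass at most $\theta$, by Lemma 2(b). Those with $\rho_e^2<1/H$ have mass at most $2/H\le\theta$, by Lemma 2(a). The diagonal has mass at most $\theta$. Thus
$$(R\times R)\setminus G\ \text{ has mass at most }3\theta. \tag{11}$$
For any $Q\succeq0$, with $\tau=\operatorname{tr}(A_1^TQA_1)$, Lemma 2(a) and (b) also give
$$\frac1{n^2}\sum_{e\in G}y_e^TQy_e\le2H\tau,\qquad \{e\in G:y_e^TQy_e<\tau/H^2\}\ \text{ has mass at most }\theta. \tag{12}$$

*The invariant.* We show by induction that, at every visit to Step 1,
$$\sum_{e\in G}(1-w_e)\le\theta\sum_e(1-w_e). \tag{13}$$
This holds initially. Suppose it holds at the current visit. Then $(1-w)(G)\le\theta$, so $(1-w)(R\times R)\le4\theta\le\delta^2$ by (11). By Lemma 1(b), $w$ is dominant. Moreover,
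$$w(G)\ge(1/2+2\delta)^2-4\theta\ge1/4+\theta .$$
The second part of (12), with $Q$ of rank one, now yields $V_w\succeq A_1A_1^T/(4H^2)$. Step 1 therefore does not send the algorithm to Step 5. With $B=WA_1$, we have
$$BB^T\preceq4H^2I,\qquad u_e=\rho_eBU_e\quad(e\in G). \tag{14}$$

Suppose that Step 4 is reached. To preserve (13), it suffices to prove
$$\sum_{e\in G}w_e\Phi_e\le\theta\sum_ew_e\Phi_e. \tag{15}$$
Put $\tau_e=\operatorname{tr}(B^TQ_eB)$. We apply (12) to $Q=W^TQ_eW$, for which $\tau=\tau_e$.

*The case $J\ne\emptyset$.* Let $e\in J$. By Lemma 1(a) and (11), $T_e\cap G$ has mass at least $\delta^2-3\theta=2\theta$. By the second part of (12), it contains a pair $e'$ with
$$\tau_e/H^2\le u_{e'}^TQ_eu_{e'}\le\kappa\operatorname{tr}Q_e .$$
The first part of (12) then gives
$$\frac1{n^2}\sum_{e'\in G}\frac{u_{e'}^TQ_eu_{e'}}{\operatorname{tr}Q_e}\le2H^3\kappa=\theta .$$
Averaging over $e\in J$ and using (4) proves (15).

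*The case $J=\emptyset$.* Let $Q_e\ne0$. Then $T_e$ is not dominant. By Lemma 1(b), $(R\times R)\setminus T_e$ has mass greater than $\delta^2$, so $G\setminus T_e$ has mass greater than $2\theta$. The first part of (12) gives $2\theta\kappa\operatorname{tr}Q_e\le2H\tau_e$. Thus, for every $e$,
$$\operatorname{tr}Q_e\le\frac H{\theta\kappa}\,\tau_e . \tag{16}$$

Define $\Lambda'g=\Lambda[g(B^Tv/(2H))]$. By (14), $\|v\|^2-\|B^Tv\|^2/(4H^2)$ is a sum of squares of linear forms, so $\Lambda'\in\mathcal K_\ell$. For $e\in G$, we have $2H\rho_e\in[1,2H^2]$. By Lemma 2.1(b), $\bar P(t)-P(2H\rho_et)$ is then a sum of squares, and
$$\tau_e=4H^2\Lambda'\big[\|v\|^2P(2H\rho_e\,v^TU_e)\big]\le4H^2\Lambda'\big[\|v\|^2\bar P(v^TU_e)\big].$$
Every term in Lemma 2(c) is nonnegative, so that bound also holds for the sum over $G$. With (16) and (3), we obtain
$$\frac1{n^2}\sum_{e\in G}\operatorname{tr}Q_e\le\frac{4H^3\zeta}{\theta\kappa}=\frac{\theta\beta}2 .$$
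By (4), this proves (15) and completes the induction.

*Termination and shape.* Step 5 is never reached, and Step 4 is executed at most $n^2$ times. The algorithm therefore stops at Step 3, so $\mathbb Z_m$ is certified.

At that point, let $v$ be a unit vector. By (9) and $\beta\le1/32$, the pairs of $G$ with $|v^Tu_e|>\eta$ have weight at least $1/4-\beta\ge1/5$. The first part of (12) gives $\eta^2/5\le2H\|B^Tv\|^2$. Together with (14), this yields
$$\frac{\eta^2}{10H}\,I\preceq BB^T\preceq4H^2I .$$
The matrix $BB^T$ is similar to $V^{-1}\Sigma/\operatorname{tr}M$. Hence
$$\mathrm{cond}\big(\Sigma^{-1}\hat\Sigma(\mathbb Z_m)\big)\le40H^3/\eta^2,$$
which depends only on $\varepsilon$ and $L$.

(b) In one pass through Steps 1–4, forming $f$, $\Lambda$ and all the $Q_e$ costs $n^2(2d)^{O(1)}$ operations. Forming the sets $T_e$ and the scores costs $O(n^4d^2)$, and this also bounds the cost of $s$. So at every input, all the work before Step 5 costs at most $n^6(2d)^{C_3}$ operations.

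Step 5 costs $O(n^{d+4})$. By (a), the probability that it is used for some admissible $\mathbb Z_m$ is at most $\exp(-n^c)$. If $n\ge(2d)^C$ and $C$ is large, then $n^c\ge(d+4)\log n$. The expected maximal cost is therefore at most $n^6(2d)^{C_3}+O(1)$. Enlarging $C$ finishes the proof. □

**Proof of Corollary 4.1:** The work before Step 5 was bounded at every input in the preceding proof. Apart from its spectral decomposition, MRCM needs $O(n^2d^2)$ operations. Its eigenvalues are values $\sigma^2(a)$ at unit vectors, so (10) replaces Case 2 in the proof of (5). The other claims concern certified samples, where $\hat\Sigma_1=\hat\Sigma$. They follow from Theorems 2.1 and 4.1(a). □

**Proof of Corollary 4.2:** The comparison of $T_0$ with $\hat\Sigma$ is affine invariant, so $\hat\Sigma_2$ is affine equivariant. At every sample, $n^{-1}\hat\Sigma\preceq\hat\Sigma_2\preceq n\hat\Sigma$. Hence the two estimators have the same breakdown point.

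We saw in the proof of Lemma 2 that $\mathbb P(v^TU=0)=0$ for every $v\ne0$. By (2), $F$ gives no mass to any affine hyperplane. By tightness and compactness of the sphere, there is $b>0$ such that every slab of width $b$ has probability less than $1/4$. There is also a ball of probability greater than $3/4$.

Slabs form a Glivenko–Cantelli class, and $h/n\to1/2$. With probability tending to one, $\sigma(a)$ therefore lies in a fixed compact subset of $(0,\infty)$ for all unit vectors $a$. By Theorem 4.1(a) and the definition of $s$, the same is true of the eigenvalues of $\hat\Sigma$. Since $T_0$ has a positive definite limit, $n^{-1}\hat\Sigma\preceq T_0\preceq n\hat\Sigma$ with probability tending to one. □
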